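# The exact threshold for sure interaction screening with fused Kendall scores

Claude

*Autonomous unpublished manuscript*

Chamlal, Benzmane and Ouaderhman (Math. Model. Comput. **10** (3), 703–711 (2023)) gave a sure screening theorem for the fused interaction filter. If $\delta$ is the smallest averaged score of a pair to be retained, their bound is informative when $n\delta^2$ is at least of order $(\log n)^2\log p$. We determine the exact requirement. For sparse problems with arbitrarily dependent features, sure screening with a list of $d$ pairs is possible above $n\delta^2=\frac83\log(p^2/d)$, and every procedure fails below this value. The threshold is attained by a new corrected filter. We also find the exact thresholds for locally dependent features and for Gaussian copulas, and prove that the original filter attains both. Under a mere separation of the scores, the optimal order of $n\delta^2$ is $\log p+G^2$, where $G$ is the largest number of slices. All results cover slicing at sample quantiles.

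**Keywords:** *interaction screening; Kendall's tau; sure screening; minimax threshold.*

**2010 MSC:** 62G20, 62C20, 62F07, 62H20

## 1. Introduction

Feature screening reduces a very large set of candidates to a short list that still contains the important ones. Fan and Lv [1] called this the sure screening property. For interactions, the candidates are the $p(p-1)/2$ pairs of features, and a pair may matter although neither member has a main effect. Screening methods for this situation include [2, 3].

The Kendall interaction filter [4] compares Kendall's tau within each of $K$ classes with its overall value. Its theory requires $n\delta^2\gg K^2\log p$ for a signal of size $\delta$. Chamlal, Benzmane and Ouaderhman [5] extended it to a continuous response, using the slicing and fusion of Mai and Zou [6]. Their Theorem 1 has the same loss, with $K=\lceil\log n\rceil$. Its proof treats the slices as fixed and does not bound the size of the selected set. Their algorithm, however, uses sample quantiles and keeps a prescribed number of pairs.

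The closest optimality results concern other problems. Maxima of Kendall statistics give rate-optimal tests of independence [7] and of equality of two correlation matrices [8]. Exact constants are known for support recovery in additive noise models [9]. To our knowledge, no exact minimax threshold is known for interaction screening with Kendall scores.

We improve the theorem of [5] in two ways.

- Theorem 1 gives necessary and sufficient conditions, **with matching constants**, for sure screening with $d$ pairs. It covers three classes of designs, the largest of which allows any dependence between the features.
- Theorem 2 replaces the product $G^2\log p$ by the sum $G^2+\log p$, with no assumption on the features. It also shows that no procedure can avoid either term.

Section 2 contains the filters, the statements and the proofs. Section 3 compares the results with earlier bounds, and Section 4 concludes.

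## 2. Method

### 2.1. Motivation

The proof in [5] controls every slice separately. We write the sum of the absolute errors as a maximum over sign vectors, so that the errors of different slices can average out. The tail of the score is then governed by a single variance.

For a pair independent of the response, this variance is at most the asymptotic variance of Kendall's tau, which can reach $27/16$. We show that subtracting a suitable function of one feature always reduces it to at most $4/3$. Subtracting functions of the margins is a classical device when the margins are known [10]. Here it is legitimate when the feature is independent of the response. Sparsity guarantees this for any feature that depends on many others, and the remaining pairs of large variance are too few to affect the threshold.

### 2.2. The fused filter and its correction

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$. The distribution function $F$ of $Y$ is continuous. For a pair $e=(j,k)$ with $j<k$, put $Z=Z_e=(X_j,X_k)$. The Kendall kernel is
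$$h(z,z')=2\cdot\mathbb I\{(z_1-z_1')(z_2-z_2')>0\}-1 .$$

For a partition into $g$ slices, let $S=\lceil gF(Y)\rceil$ and $\pi_s=\mathbb P(S=s)$. With $(Z',S')$ an independent copy of $(Z,S)$, define
$$h_0(z)=\mathbb E\,h(z,Z'),\qquad \tau_0=\mathbb E\,h_0(Z),$$
$$h_s(z)=\mathbb E[h(z,Z')\mid S'=s],\qquad \tau_s=\mathbb E[h_s(Z)\mid S=s].$$
With $N=G-2$, the fused score is
$$f_e=\frac1N\sum_{g=3}^G\omega_{e,g},\qquad \omega_{e,g}=\sum_{s=1}^g\pi_s|\tau_s-\tau_0| .$$
The score of [5] is $Nf_e$ with $G=\lceil\log n\rceil$. Our target is the set
$$I=\{e: f_e\ge\delta\},\qquad\delta>0.$$
The signal condition of [5] places all interactive pairs in $I$, with $\delta=2c_0n^{-r}/N$ for some $c_0>0$ and $0\le r<1/2$.

In the sample, observation $i$ receives the label $\lceil gr_i/n\rceil$, where $r_i$ is the rank of $Y^i$. Let $n_s$ be the size of slice $s$ and $\hat\pi_s=n_s/n$. Let $\hat\tau_s$ be the U-statistic with kernel $h$ in that slice, with $\hat\tau_s=0$ if $n_s\le1$. Let $\hat\tau_0$ be the U-statistic of the whole sample. Substituting these estimates gives $\hat\omega_{e,g}$ and $\hat f_e$. The **plain filter**, which is the algorithm of [5], keeps the $d$ pairs with the largest $\hat f_e$. Ties are broken arbitrarily.

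We speak of *fixed slices* when each $S$ is instead given by a prescribed partition into $g$ cells of positive probability, used for both population and sample.

The **corrected filter** sets aside the first $m=\lceil\sqrt{n\log p}\,\rceil$ observations as a pilot sample. Let $\hat\mu_j$ be a pilot median of $X_j$, and put
$$\hat b_e(x)=\frac1m\sum_{i=1}^m h\big((\hat\mu_j,x),Z_e^i\big),\qquad \lambda=\Big(\frac{\log p}{m}\Big)^{1/4}. \tag{1}$$
A pair $e$ is *flagged* if $\|\hat b_e\|_\infty>\lambda$. A feature $k$ is a *hub* if more than $\sqrt p$ pairs $(j,k)$ are flagged. For each flagged pair $(j,k)$ such that $k$ is a hub, replace $h$ by
$$h(z,z')-\hat b_e(z_2)-\hat b_e(z_2'). \tag{2}$$
The filter computes all scores from the other $n-m$ observations and keeps the $d$ largest.

### 2.3. Theoretical results

All parameters may depend on $n$, and limits are taken as $n\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

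Write $U\perp_\rho V$ if the law of $(U,V)$ is within total variation distance $\rho$ of the product of its two marginals. This relation is preserved by taking functions of $U$ and of $V$. Call a pair *split* if
$$Y\perp_\rho(X_j,X_k),\quad\text{or}\quad X_k\perp_\rho(X_j,Y),\quad\text{or}\quad X_j\perp_\rho(X_k,Y).$$

**Condition 1 (dimensions).** $p\to\infty$, $G\to\infty$, $\log p=o(n)$, and $2\le d\le p^\beta$ for a fixed $\beta<2$.

**Condition 2 (sparsity).** The features have continuous marginals, and at most $q$ pairs are not split. Here $q$ and $\rho$ are given sequences with $1\le q\le d/2$, $\log q=o(\log p)$ and $0\le\rho=o(\sqrt{\log p/n})$.

**Condition 3 (slices).** $G^2=o(\log p)$.

For the choices $G=\lceil\log n\rceil$ and $d=\lceil n/\log n\rceil$ of [5], Conditions 1 and 3 hold whenever $(\log n)^2\ll\log p\ll n$. Section 2.4 gives examples for Condition 2.

The definitions of Section 2.2 make sense for any bounded symmetric kernel. For such a kernel and for $\epsilon\in\{-1,1\}^g$, put
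$$\phi_s=2(h_s-\tau_s)\quad(0\le s\le g),\qquad \bar\epsilon=\sum_{s=1}^g\pi_s\epsilon_s,\qquad \psi_\epsilon=\epsilon_S\phi_S(Z)-\bar\epsilon\,\phi_0(Z),$$
$$v_e=\mathbb E\,\phi_0(Z)^2,\qquad \sigma_e^2=\max_{g,\epsilon}\mathbb E\,\psi_\epsilon^2 .$$

#### 2.3.1. Lemmas and Theorems

**Lemma 1.** *Give each pair a nonrandom symmetric kernel bounded by $3$ in absolute value. Then $|\hat f_e-f_e|\le B+W_e$, where $B$ does not depend on $e$ and, for all $t,x>0$,*
$$\mathbb P(W_e>t+x)\le4^G\Big[\exp\Big(-\frac{nt^2}{2\sigma_e^2+16t}\Big)+\exp(-cnx)\Big], \tag{3}$$
$$\mathbb P(B>t)\le2\exp(-cnt^2/G^2). \tag{4}$$
*For fixed slices, the same holds with the right side of (4) replaced by $4^G\exp(-cnt^2)$.*

**Proof.** First use the population labels $S^i$ in the sample, and fix $g$. Define $R_0,\dots,R_g$ by
$$n(\hat\tau_0-\tau_0)=\sum_i\phi_0(Z^i)+R_0,\qquad n_s(\hat\tau_s-\tau_s)=\sum_{i:S^i=s}\phi_s(Z^i)+R_s .$$
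By Hoeffding's decomposition, the remainder for a group of size $\nu\ge2$ equals $(\nu-1)^{-1}\sum_{i\ne l}\kappa(Z^i,Z^l)$. The kernel $\kappa$ is bounded by $12$ and has mean zero in each argument under the law of the group. For such kernels, Proposition 2.3(d) of [11] gives
$$\mathbb P\Big(\Big|\nu^{-1}\sum_{i\ne l}\kappa(Z^i,Z^l)\Big|>x\Big)\le C\exp(-cx).$$
For $\nu\le1$ the remainder is bounded by a constant.

Hence, for small $c$, we have $\mathbb E\exp(c|R_0|)\le2$, and the same bound holds for each $R_s$, $s\ge1$, conditionally on the labels. Given the labels, $R_1,\dots,R_g$ are independent. The Cauchy–Schwarz inequality then yields
$$\mathbb E\exp\Big(\frac c2\sum_{s=0}^g|R_s|\Big)\le2^g. \tag{5}$$

Next,
$$\hat\pi_s(\hat\tau_s-\hat\tau_0)-\pi_s(\tau_s-\tau_0)=\hat\pi_s(\hat\tau_s-\tau_s)-\pi_s(\hat\tau_0-\tau_0)+(\hat\pi_s-\pi_s)(\tau_s-\hat\tau_0).$$
Summing absolute values over $s$ gives
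$$|\hat\omega_{e,g}-\omega_{e,g}|\le\max_\epsilon\frac1n\sum_i\psi_\epsilon(Z^i,S^i)+\frac1n\sum_{s=0}^g|R_s|+6\sum_{s=1}^g|\hat\pi_s-\pi_s| . \tag{6}$$
Let $W_e$ be the maximum over $g$ of the sum of the first two terms. Each $\psi_\epsilon$ is centered and bounded by $24$. Bernstein's inequality, (5) and a union bound prove (3), since $N2^G\le4^G$.

For fixed slices, let $B$ be the maximum over $g$ of the last term of (6). That term equals $6\max_\epsilon n^{-1}\sum_i(\epsilon_{S^i}-\bar\epsilon)$, so Hoeffding's inequality gives the stated bound.

For sample quantiles, let $\Delta$ be the Kolmogorov distance between the empirical law of the $F(Y^i)$ and the uniform law. Always $\Delta\ge1/(2n)$, and the last term of (6) is at most $12g\Delta$. The sets $\{i:F(Y^i)\le s/g\}$ and $\{i:r_i\le ns/g\}$ are nested, and their sizes differ by at most $n\Delta+1\le3n\Delta$. So at most $3gn\Delta$ observations have different population and sample labels.

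Adding one observation to a slice changes $n_s\hat\tau_s$ by at most $9$. Indeed, for a nonempty slice the change is $2\bar h-\hat\tau_s$, where $\bar h$ is the average of the new kernel values, and for an empty slice it is zero. Changing one label therefore changes $n\hat\omega_{e,g}=\sum_s|n_s\hat\tau_s-n_s\hat\tau_0|$ by at most $2(9+3)=24$. We may thus take $B=84G\Delta$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\Delta>x)\le2\exp(-2nx^2)$ [12] proves (4). ∎

**Lemma 2.** *Let the features have continuous distribution functions $F_j$, with medians $\mu_j$. Part (c) holds for any symmetric kernel bounded by $3$. The other parts concern the Kendall kernel.*

*(a) Always $v_e\le27/16$. If $Z$ has a Gaussian copula, then $v_e\le4/9$.*

*(b) With $b_e(x)=h_0(\mu_j,x)$, we have $\mathbb E\,(h_0(Z)-b_e(X_k))^2\le1/3$.*

*(c) If $Y\perp_\rho Z$, then $f_e\le C\rho$ and $\sigma_e^2\le v_e+C\rho$.*

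*(d) If $X_k\perp_\rho(X_j,Y)$ or $X_j\perp_\rho(X_k,Y)$, then $f_e\le C\rho$ and $\sigma_e^2\le8/9+C\rho$.*

*(e) If the law of $(X_j,X_k,Y)$ is within $2\rho$ of the product of its three marginals, then $\sigma_e^2\le4/9+C\rho$.*

**Proof.** (a) Take $\nu$ independent copies of $Z$ and join the concordant pairs by edges. The degree of vertex $i$, divided by $\nu$, differs from $(1+h_0(Z^i))/2$ by $o(1)$ in $L^2$. So the variance of the degree sequence, divided by $\nu^2$, tends in probability to $v_e/16$. The degree variance of any graph on $\nu$ vertices is at most $\frac{27}{256}\nu^2+O(\nu)$ [13], which proves the first claim. For a Gaussian copula with correlation $\varrho$, the classical formula is $v_e=\frac49-\frac{16}{\pi^2}\arcsin^2(\varrho/2)$ [14].

(b) Moving the first coordinate of $z$ from $x$ to $x'$ can change $h(z,Z')$ only if $X_j'$ lies between these values. Thus
$$|h_0(x,y)-h_0(x',y)|\le2|F_j(x)-F_j(x')| . \tag{7}$$
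Take $x'=\mu_j$ and use $\mathbb E(2F_j(X_j)-1)^2=1/3$.

For (c)–(e), we first reduce to exact independence. Consider two laws of $(Z,Y)$ with the same law of $Y$, at distance at most $2\rho$. Let $\rho_s$ be the distance between their conditional laws of $Z$ in slice $s$, and $\rho_0$ the distance between their laws of $Z$. Then $\rho_0\le2\rho$ and $\sum_s\pi_s\rho_s\le2\rho$. The two versions of $\tau_s$ and of $\phi_s$ differ uniformly by at most $C\rho_s$. Since all functions involved are bounded, the two values of $f_e$ and of each $\mathbb E\psi_\epsilon^2$ differ by at most $C\rho$. So we may replace the law by the relevant product. In (c), this leaves $v_e$ unchanged.

(c), (e) If $Y$ and $Z$ are independent, then $\tau_s=\tau_0$ and $\psi_\epsilon=(\epsilon_S-\bar\epsilon)\phi_0(Z)$. Hence $f_e=0$ and $\mathbb E\psi_\epsilon^2=(1-\bar\epsilon^2)v_e$. If the two features are also independent, then $v_e=4/9$.

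(d) By symmetry, let $X_k$ be independent of $(X_j,Y)$. Put $a_0=2F_j-1$ and $a_s(x)=2\mathbb P(X_j\le x\mid S=s)-1$. Then $h_s(z)=a_s(z_1)(2F_k(z_2)-1)$ and $\tau_s=0$ for all $s\ge0$, so $f_e=0$.

Given $S=s$, the variable $a_s(X_j)$ is uniform on $[-1,1]$. The functions $a_s$ and $a_0$ are nondecreasing and $|a_0|\le1$. Therefore $k_s=\mathbb E[a_s(X_j)a_0(X_j)\mid S=s]$ lies in $[0,1/2]$. Replacing $\epsilon$ by $-\epsilon$ if necessary, assume $\alpha=\mathbb P(\epsilon_S=-1)\le1/2$. Then $\bar\epsilon=1-2\alpha\ge0$ and $\sum_s\pi_s\epsilon_sk_s\ge-\alpha/2$, so
$$\mathbb E\psi_\epsilon^2=\frac43\Big(\frac13+\frac{\bar\epsilon^2}3-2\bar\epsilon\sum_s\pi_s\epsilon_sk_s\Big)\le\frac49\big(1+(1-2\alpha)(1+\alpha)\big)\le\frac89 .\qquad∎$$

**Lemma 3.** *Assume Conditions 1–3. Let $\Lambda\asymp\log p$ and $n\delta^2\ge(1+\gamma)\Lambda$ for a fixed $\gamma>0$. Use kernels as in Lemma 1 whose population scores are within $C\rho$ of the Kendall scores. Suppose that the split pairs fall into at most three groups, and that group $l$ has at most $M_l$ members. Suppose also that, uniformly in group $l$,*
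$$\sigma_e^2\le V_l+o(1),\qquad 2V_l\log(M_l/d)\le(1+o(1))\Lambda, \tag{8}$$
*with constants $V_l>0$. Then, with probability tending to one, the $d$ pairs with the largest empirical scores include $I$.*

**Proof.** Put $u=\sqrt{\Lambda/n}$ and define $\eta>0$ by $1+7\eta=\sqrt{1+\gamma}$. Then
$$u\to0,\qquad \rho=o(u),\qquad \delta\ge(1+7\eta)u,\qquad G^2+\log q=o(\Lambda).$$
By Lemma 2(c,d), split pairs have population scores $o(u)$. In particular $|I|\le q$ for large $n$.

By Lemma 1, with probability tending to one, $B\le\eta u$ and $\max_{e\in I}W_e\le2\eta u$. Every pair of $I$ then has empirical score at least $(1+4\eta-o(1))u$.

For a split pair in group $l$, apply (3) with $t=(1+\eta)u$ and $x=\eta u$. Since $nu/\Lambda\to\infty$ and $(1+\eta)^2>1+2\eta$, for large $n$ we get
$$\mathbb P\big(W_e>(1+2\eta)u\big)\le\exp\Big(-\frac{(1+2\eta)\Lambda}{2V_l}\Big).$$
By (8), the expected number of split pairs with $W_e>(1+2\eta)u$ is $o(d)$. So, with probability tending to one, all but at most $d/2$ split pairs have empirical score at most $(1+3\eta+o(1))u$. Then at most $q+d/2\le d$ pairs score as high as the lowest member of $I$. ∎

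We consider three classes of laws, each with its own threshold. All laws in these classes satisfy Condition 2.

| Class | Further restriction on $X$ | Threshold |
|---|---|---|
| $\mathcal P_{\rm all}$ | none | $\Lambda_{\rm all}=\frac83\log\frac{p^2}d$ |
| $\mathcal P_{\rm loc}$ | for each $j$, $X_j\perp_\rho X_k$ fails for at most $q$ indices $k\ne j$ | $\Lambda_{\rm loc}=\max\{\frac{27}8\log\frac pd,\ \frac89\log\frac{p^2}d\}$ |
| $\mathcal P_{\rm Gauss}$ | Gaussian copula, with any correlation matrix | $\Lambda_{\rm Gauss}=\frac89\log\frac{p^2}d$ |

A *procedure* is any rule, possibly randomized, that returns a set $\hat I$ of at most $d$ pairs.

**Theorem 1 (The exact sure screening threshold).** *Assume Conditions 1 and 3 and fix $\gamma\in(0,1)$. Let $(\mathcal P,\Lambda)$ be any of the three classes with its threshold.*

*(i) If $n\delta^2\ge(1+\gamma)\Lambda$, then*
$$\inf_{\mathbb P\in\mathcal P}\mathbb P(I\subseteq\hat I)\to1 .$$
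*Here $\hat I$ is the corrected filter for $\mathcal P_{\rm all}$, and the plain filter for $\mathcal P_{\rm loc}$ and $\mathcal P_{\rm Gauss}$. The plain filter also has this property on $\mathcal P_{\rm all}$ if $n\delta^2\ge(1+\gamma)\frac{27}8\log(p^2/d)$.*

*(ii) If $n\delta^2\le(1-\gamma)\Lambda$, then every procedure satisfies*
$$\inf_{\mathbb P\in\mathcal P}\mathbb P(I\subseteq\hat I)\to0 .$$

**Proof.** Put $L=\log(p^2/d)$, so that $L\asymp\log p$. For (i), it is enough to treat an arbitrary sequence of laws in the class.

*Step 1: the plain filter.* By Lemma 2, every split pair has $\sigma_e^2\le27/16+o(1)$. Lemma 3 with one group proves the last assertion of (i).

For the two smaller classes, call feature $j$ *relevant* if $X_j\perp_\rho Y$ fails. Two relevant features form a pair that is not split. So the number $a$ of relevant features satisfies $a(a-1)\le2q\le d$, whence $a\le2\sqrt d$. The split pairs containing a relevant feature fall under Lemma 2(d). They form a group with $(M_1,V_1)=(2p\sqrt d,\,8/9)$, and
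$$2V_1\log(M_1/d)=\tfrac89L+O(1).$$

Every other split pair either satisfies $Y\perp_\rho Z$ or, by the triangle inequality, falls under Lemma 2(e). In $\mathcal P_{\rm Gauss}$, all these pairs form a group with $(M_2,V_2)=(p^2,4/9)$, by Lemma 2(a,c,e).

In $\mathcal P_{\rm loc}$, those with $X_j\perp_\rho X_k$ fall under Lemma 2(e), which again gives $(M_2,V_2)=(p^2,4/9)$. The rest form a group with $(M_3,V_3)=(pq,27/16)$. Since $\log q=o(L)$, condition (8) holds in both classes, and Lemma 3 applies.

*Step 2: the corrected filter.* We have $m=o(n)$, $\lambda\to0$, $\rho=o(\lambda)$ and $m\lambda^2\gg\log p+\log m$.

The sets $\{z':h(z,z')=1\}$ are unions of two open quadrants, so they form a Vapnik–Chervonenkis class. By the Vapnik–Chervonenkis inequality [15], the pilot version of $h_0$ is uniformly within $\lambda/4$ of $h_0$, except with probability at most $Cm^C\exp(-cm\lambda^2)$. By [12], the event $|F_j(\hat\mu_j)-1/2|>\lambda/8$ obeys a bound of the same form. A union bound and (7) show that, with probability tending to one,
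$$\max_e\|\hat b_e-b_e\|_\infty\le\lambda/2 . \tag{9}$$
Condition on a pilot sample satisfying (9). The kernels are now nonrandom and bounded by $3$.

We first check that the correction barely changes the population scores. For independent features, $b_e\equiv0$. Hence $X_j\perp_\rho X_k$ implies $\|b_e\|_\infty\le2\rho$, and such a pair is not flagged when $n$ is large. A flagged split pair must therefore satisfy $Y\perp_\rho Z$.

A hub $k$ belongs to more than $\sqrt p>q$ flagged pairs. One of them is split, so $X_k\perp_\rho Y$. The correction (2) changes $\tau_s-\tau_0$ by
$$-2\big(\mathbb E[\hat b_e(X_k)\mid S=s]-\mathbb E\,\hat b_e(X_k)\big).$$
It follows that every population score changes by at most $4\rho$, including the scores of the pairs in $I$.

We next bound the variances. The split pairs that are flagged but not corrected form a group with $(M_1,V_1)=(p^{3/2},27/16)$, and
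$$2V_1\log(M_1/d)\le\tfrac{27}8\cdot\tfrac34L<\tfrac83L .$$

Consider any other split pair. If $Y\perp_\rho Z$ fails, the pair is not flagged and Lemma 2(d) gives $\sigma_e^2\le8/9+o(1)$. Otherwise, let $b=\hat b_e$ if the pair is corrected and $b=0$ if it is not flagged. In both cases $\|b-b_e\|_\infty\le3\lambda/2$. With $h_0$ computed from the Kendall kernel, Lemma 2(b,c) gives
$$\sigma_e^2\le4\operatorname{Var}\big(h_0(Z)-b(X_k)\big)+C\rho\le4\big(3^{-1/2}+3\lambda/2\big)^2+C\rho=\tfrac43+o(1).$$
These pairs form a group with $(M_2,V_2)=(p^2,4/3)$.

All bounds are uniform over pilot samples satisfying (9). Lemma 3, with $n-m$ observations and $\gamma/2$ in place of $\gamma$, completes the proof of (i).

*Step 3: the lower bound.* Under $P_0$, let $Y$ be uniform on $[-1,1]$ and independent of $X$. We use three laws for $X$. Each has $M$ candidate pairs with a common value $v=v_e$.

- **Design A.** Let $X_j=\xi_jT$, where $T$ is uniform on $(0,1)$, the $\xi_j$ are uniform signs, and all are independent. Comparing $T$ with an independent copy gives $h_0(Z)=\xi_j\xi_kT$. All pairs are candidates, and $v=4/3$.
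- **Design B.** The $X_j$ are independent and uniform on $[-1,1]$, so $h_0(Z)=X_jX_k$. All pairs are candidates, and $v=4/9$.
- **Design C.** The candidates are $\lfloor p/2\rfloor$ independent blocks $(X_{2l-1},X_{2l})$. Here $X_{2l-1}$ is uniform on $(0,1)$, with $X_{2l}=3/4-X_{2l-1}$ if $X_{2l-1}<3/4$ and $X_{2l}=X_{2l-1}$ otherwise. A leftover feature is independent and uniform. Then $h_0$ equals $-1/2$ with probability $3/4$ and $1$ otherwise, so $v=27/16$. This is a continuous form of the canonical ranking of Daniels and Kendall [16].

Use A for $\mathcal P_{\rm all}$ and B for $\mathcal P_{\rm Gauss}$. For $\mathcal P_{\rm loc}$, use C if the first term of $\Lambda_{\rm loc}$ is the larger one, and B otherwise. In each case $\ell=\log(M/d)\to\infty$ and $\Lambda=(2v+o(1))\ell$.

Put $\theta=v^{-1}\sqrt{(1-\gamma/2)\Lambda/n}$, which tends to zero. For a candidate $e$, define
$$\frac{dP_e}{dP_0}=1+\theta\operatorname{sgn}(Y)\,\phi_0(Z_e),$$
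with $\phi_0$ computed under $P_0$. The laws of $X$ and of $Y$ are unchanged.

Under $P_e$, every pair $e'\ne e$ is split, even with $\rho=0$. In designs A and B, we have $\mathbb E_0[\phi_0(Z_e)\mid Z_{e'}]=0$, so $Z_{e'}$ is independent of $Y$. In design C, a block other than $e$ is independent of $Y$. If $e'$ meets two blocks, one of its features lies outside $e$ and is independent of the other feature and $Y$ jointly. The same holds for a leftover feature. Thus $P_e\in\mathcal P$.

In a slice on one side of zero, $Z_e$ has density $1\pm\theta\phi_0$ with respect to its marginal law. Hence
$$\tau_s-\tau_0=\pm2\theta\,\mathbb E_0[h_0\phi_0]+O(\theta^2)=\pm\theta v+O(\theta^2).$$
At most one slice of each partition straddles zero, and it has mass $1/g$. Since $G\to\infty$, we get $f_e\ge(1-o(1))\theta v\ge\delta$ for large $n$. So $I=\{e\}$ under $P_e$.

Because $|\hat I|\le d$, some candidate satisfies $P_0^n(e\in\hat I)\le d/M=\exp(-\ell)$. Under $P_e^n$, the log-likelihood ratio $D=\log(dP_e^n/dP_0^n)$ has mean
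$$n\big(\theta^2v/2+O(\theta^3)\big)=(1-\gamma/2+o(1))\ell$$
and variance $O(n\theta^2)=O(\ell)$. A change of measure and Chebyshev's inequality give
$$P_e^n(e\in\hat I)\le\exp\big((1-\gamma/4)\ell\big)\exp(-\ell)+P_e^n\big(D>(1-\gamma/4)\ell\big)\to0 .\qquad∎$$

We now drop Conditions 2 and 3. Let $\mathcal Q$ be the class of all laws, with continuous $Y$, under which at most $d$ pairs have $f_e>\delta/2$.

**Theorem 2 (The sure screening property for general laws).**

*(i) For every law, every set $J$ of pairs and every $t>0$,*
$$\mathbb P\Big(\max_{e\in J}|\hat f_e-f_e|>t\Big)\le3|J|\,4^G\exp(-cnt^2)+2\exp(-cnt^2/G^2). \tag{10}$$
*For fixed slices, balanced or not, the last term can be omitted.*

*(ii) If $n\delta^2/(\log p+G^2)\to\infty$, the plain filter satisfies $\inf_{\mathbb P\in\mathcal Q}\mathbb P(I\subseteq\hat I)\to1$.*

*(iii) Assume Condition 1 and $G\le n^{1/4}$. If $n\delta^2/(\log p+G^2)\to0$, every procedure satisfies $\inf_{\mathbb P\in\mathcal Q}\mathbb P(I\subseteq\hat I)\to0$.*

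**Proof.** (i) The scores lie in $[0,2]$, so we may assume $t\le2$. Apply Lemma 1 with each deviation equal to $t/3$, and use $\sigma_e\le24$. The union bound over $J$ concerns only the $W_e$.

(ii) By (i), all errors are at most $\delta/5$ with probability tending to one. Every pair of $I$ then outranks every pair with $f_e\le\delta/2$.

(iii) We treat separately the indices $n$ with $G^2\le\log p$ and those with $G^2>\log p$. In the first case $n\delta^2=o(\log p)$. Step 3 above with design B proves the claim, since it does not use Condition 3 and its laws belong to $\mathcal Q$.

In the second case $n\delta^2=o(G^2)$. We construct indistinguishable laws that differ only in the distribution of $Y$ and have disjoint target sets.

Put $w=27\delta/G$ and $a=\lfloor\sqrt d\rfloor$. Choose integers $K\to\infty$ so slowly that $Kw\sqrt n\to0$ and $2aK\le p$. Then $Kw=o(G^{-2})$. For $0\le\nu\le K$, put $t_\nu=2\nu w$. Under $Q_\nu$, let $Y$ have density $1-8t_\nu$ on $[0,1/8]$, density $1$ on $(1/8,7/8)$, and density $1+8t_\nu$ on $[7/8,1]$. Thus $F(y)=y-t_\nu$ on $[1/8,7/8]$.

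Let $\mathcal U$ be the set of fractions $s/g\in[1/4,3/4]$ with $3\le g\le G$. For signs $\zeta_u$ to be chosen, and $1\le l\le K$, define
$$\vartheta_l=\sum_{u\in\mathcal U}\zeta_u\big(\mathbb I_{(u+t_l,\,u+t_l+w]}-\mathbb I_{(u+t_l-w,\,u+t_l]}\big).$$
Distinct fractions with denominators at most $G$ are at least $G^{-2}$ apart. So, for large $n$, the summands have disjoint supports inside $[1/8,7/8]$.

Given $Y=y$, draw $K$ independent vectors $(T_l,T_l')$ with densities $\frac14(1+\vartheta_l(y)xx')$ on $[-1,1]^2$. The features consist of $a$ identical copies of each $T_l$ and of each $T_l'$, completed by independent uniform variables. This conditional law does not depend on $\nu$.

Let $I_l$ be the set of the $a^2$ pairs formed by a copy of $T_l$ and a copy of $T_l'$. A pair outside all the $I_l$ is independent of $Y$ and has score zero. The density $\frac14(1+\vartheta xx')$ has Kendall's tau $2\vartheta/9$, and $\mathbb E\,\vartheta_l(Y)=0$. Hence, for $e\in I_l$,
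$$\omega_{e,g}=\frac29\sum_{s=1}^g\big|\mathbb E[\vartheta_l(Y)\,\mathbb I\{S=s\}]\big| .$$

Work under $Q_\nu$ with $\nu\ge1$. If $l\ne\nu$, then $F$ maps the support of the summand at $u$ to an interval that avoids $u$ and lies within $2Kw<G^{-2}$ of it. This interval contains no cut point. Each summand therefore integrates to zero within one slice, and $f_e=0$.

If $l=\nu$, the slice between the levels $u$ and $u'$ contributes $\frac29w|\zeta_u-\zeta_{u'}|$, where $\zeta=0$ outside $\mathcal U$. At least $\lfloor g/2\rfloor\ge g/3$ slices have $u\in\mathcal U$. For independent uniform signs, each of them has $\mathbb E|\zeta_u-\zeta_{u'}|=1$. The average of $g$ over the partitions is at least $G/2$, so the mean of $f_e$ over the signs is at least $wG/27=\delta$. Fix signs for which $f_e\ge\delta$. The same choice works for every $\nu$. Then $Q_\nu\in\mathcal Q$, and $I=I_\nu$ under $Q_\nu$.

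The sets $I_\nu$ are disjoint and have size at least $d/4$, so $\hat I$ contains at most four of them. Some $\nu\ge1$ therefore satisfies $Q_0^n(I_\nu\subseteq\hat I)\le4/K$. Also $\mathrm{KL}(Q_\nu\|Q_0)\le\chi^2(Q_\nu\|Q_0)=16t_\nu^2$. Pinsker's inequality gives
$$Q_\nu^n(I_\nu\subseteq\hat I)\le4/K+\sqrt{8n}\;t_K\to0 .\qquad∎$$

#### 2.3.2. The corrected fused interaction filter algorithm

The procedure needs no knowledge of $\delta$, $q$ or $\rho$.

**Algorithm 1.**

**Require:** $(X^i,Y^i)_{i=1}^n$, $G$ and $d$.

1. Compute the functions (1) from the first $m$ observations.
2. Find the flagged pairs and the hubs.
3. Give the kernel (2) to each flagged pair $(j,k)$ such that $k$ is a hub, and the Kendall kernel to all other pairs.
4. Slice the remaining observations at their sample quantiles and compute every $\hat f_e$.

**Output:** the $d$ pairs with the largest scores.

### 2.4. Examples

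Let $A$ be a set of $a$ features, and let all features have continuous marginals. In both examples, Condition 2 holds provided that the stated $q$ satisfies $q\le d/2$ and $\log q=o(\log p)$.

**Partial orthogonality.** Suppose $X_{A^c}$ is independent of $(X_A,Y)$. Every pair not contained in $A$ is split with $\rho=0$, so we can take $q=a^2$. The dependence inside $A$ and inside $A^c$ is arbitrary.

**The simulation designs of [5].** Let $X$ be Gaussian with $\Sigma_{jk}=\varrho^{|j-k|}$ for a fixed $|\varrho|<1$. Let $Y$ be a function of $X_A$ and of independent noise.

The eigenvalues of $\Sigma$ are bounded away from zero. Hence one or two coordinates at distance at least $H$ from an index set $J$ have mutual information $O(\varrho^{2H})$ with $X_J$. By Pinsker's inequality, they are in the relation $\perp_\rho$ with $X_J$ for $\rho=n^{-1/2}$ and a suitable $H=O(\log n)$. Taking $J=A$ and $J=A\cup\{j\}$ shows that a pair is split unless both of its indices lie within $2H$ of $A$. So $q=O(a^2\log^2n)$, and the law belongs to $\mathcal P_{\rm Gauss}$.

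## 3. Results and discussion

Take $G=\lceil\log n\rceil$, $d=\lceil n/\log n\rceil$ and $(\log n)^2\ll\log p\ll n$. Table 1 gives the required value of $n\delta^2$, up to a factor $1+o(1)$.

**Table 1.** Signal required for sure screening.

| Result | Required $n\delta^2$ | Status |
|---|---|---|
| Probability bound of [5] | $576\,(\log n)^2\log p$ | sufficient, for fixed slices and thresholding |
| Theorem 1, any dependence | $\frac{16}3\log p$ | exact, corrected filter |
| Theorem 1, local dependence | $\frac{27}8\log p$ | exact, plain filter |
| Theorem 1, Gaussian copula | $\frac{16}9\log p$ | exact, plain filter |

The last row corresponds to $\delta=\frac43\sqrt{\log p/n}$. This is also the size of the largest sample Kendall's tau among independent features [7].

Theorem 2(i) strengthens the statement of [5] directly, without Condition 2. Apply (10) to the set $J$ of interactive pairs with $t=c_0n^{-r}/N$. The thresholded set of [5] then contains $J$ with probability tending to one whenever $\log|J|=o(n^{1-2r}/\log^2n)$. The error bound in [5] tends to zero only if $\log p=O(n^{1-2r}/\log^4n)$. We need neither the balance condition of [4, 5] nor a regularity condition on the conditional laws, such as the one used for sample quantiles in [6].

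Theorem 2(iii) shows that the term $G^2$ is a real cost of not knowing the quantiles of the response. This cost is paid once for all pairs, which is why it is added to $\log p$.

As in [4, 5], signal strength is measured by the score, and we make no claim relating scores to regression coefficients. The thresholds are asymptotic, and we report no simulations. On $\mathcal P_{\rm all}$, our sufficient value of $\delta$ for the plain filter is $9/8$ times the optimal one. Whether the plain filter also attains the optimum there remains open.

## 4. Conclusion

We have replaced the sufficient condition of [5] by an exact threshold. In sparse problems with arbitrarily dependent features, sure screening with $d$ pairs becomes possible at $n\delta^2=\frac83\log(p^2/d)$, and the corrected filter attains this value. The original filter is exactly optimal for locally dependent features and for Gaussian copulas. When only a separation of the scores is assumed and $G\le n^{1/4}$, it attains the optimal order $\log p+G^2$.
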